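# THE RISK OF THE BEST HISTOGRAM: SHARP REMAINDERS AND HIGHER-ORDER TERMS

Claude

*Autonomous unpublished manuscript*

Kogure (1987) found the leading term, of order $n^{-2/3}$, of the smallest mean integrated squared error (MISE) of a histogram with arbitrary nonrandom cells. We show that his formula holds for every density of bounded variation. For a density in the Sobolev space $H^s$, $s\ge1$, its error is $o(n^{-2s/(2s+1)})$, and no faster rate holds throughout $H^s$. Under Kogure's own conditions the sharp remainder is $o(n^{-4/5})$. For piecewise monotone densities satisfying further regularity and tail conditions, we find the term of order $n^{-1}$. For smooth positive densities on a compact interval whose critical points are interior and nondegenerate, we also find the term of order $n^{-4/3}$. Its coefficient oscillates with $n$.

*Key words and phrases.* Histogram, optimal partition, mean integrated squared error, asymptotic expansion.

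## 1. Introduction.

Suppose that $X_1,\dots,X_n$ are independent with density $f\in L_2(I)$, where $I$ is a closed interval, bounded or not. A partition $Q$ of $I$ into intervals, called cells, determines a histogram. Its height on a cell $C$ is the proportion of the sample in $C$ divided by the length $|C|$. Write $f_C$ for the mean of $f$ on $C$, with $f_C=0$ if $C$ is unbounded, and $f_Q$ for the function equal to $f_C$ on each $C$. The MISE of the histogram is

$$\mathrm{MISE}(n,Q)=\sum_{C\in Q}\Big\{\frac{f_C}{n}+\int_C(f-f_C)^2\Big\}-\frac1n\|f_Q\|_2^2. \tag{1.1}$$

We study $R_n:=\inf_Q\mathrm{MISE}(n,Q)$. The partitions are nonrandom but may depend on $f$ and $n$. We allow countably many cells and ignore null sets. Finite partitions give the same infimum: keep finitely many cells carrying nearly all of $\int f^2$ and merge the cells in each remaining gap, which does not increase $\sum f_C$.

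Put

$$\kappa:=\tfrac32\,6^{-1/3},\qquad \gamma:=\kappa\int_I|ff'|^{2/3}.$$

Kogure (1987, Theorem 1) showed that if $f\in C^2$ and $f,f',f''\in L_2$, then

$$R_n=\gamma n^{-2/3}+o(n^{-2/3}). \tag{1.2}$$

We ask how much smoothness (1.2) needs, how large its remainder can be, and what the following terms are.

Cells of equal width were treated by Scott (1979) and Freedman and Diaconis (1981). Later work on unequal cells, such as Kanazawa (1992), Rozenholc, Mildenberger and Gather (2010) and Simensen, Christensen and Hjort (2025), mainly concerns choosing the cells from the data, which we do not discuss. Leading terms for the related problem of approximation with free knots are given by Burchard and Hale (1975) and Barrow and Smith (1978). Higher-order terms are known for polygonal approximation of curves of positive curvature (Ludwig, 1994; Tabachnikov, 1995), where nothing corresponds to the zeros of $f'$. We know of no earlier rate for the remainder in (1.2).

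Our first theorem uses only bounded variation or Sobolev smoothness. Recall that $H^s(I)$ consists of the functions with $\lfloor s\rfloor$ weak derivatives in $L_2$ and $|f|_s<\infty$. Here $|f|_s=\|f^{(s)}\|_2$ for integer $s$, and

$$|f|_s^2=\int_I\!\int_I\frac{|f^{(d)}(x)-f^{(d)}(y)|^2}{|x-y|^{1+2(s-d)}}\,dx\,dy,\qquad d=\lfloor s\rfloor<s.$$

For the second term of the expansion we use the following conditions.

**(A.1)** $f$ is bounded and continuous on $I$. There is a finite, possibly empty, set $Z\subset I$ such that, inside each component of $I\setminus Z$, we have $f\in C^3$, $ff'\ne0$ and
$$\delta|f'|\le f,\qquad \delta|f''|\le|f'|,\qquad \delta^2|f'''|\le|f'|$$
for some positive 1-Lipschitz function $\delta$.

**(A.2)** For each $z\in Z$ we have $f(z)>0$, $\liminf_{x\to z}\delta(x)/|x-z|>0$, and $f'(z+y)/G_z'(y)\to1$ as $y\to0$. Here $G_z(y)=a_\pm|y|^\alpha$ for $\pm y\ge0$, with $\alpha>0$ and $a_\pm\neq0$ depending on $z$. At an endpoint of $I$ only one side is used.

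**(A.3)** $f/\delta$ is integrable outside every neighbourhood of $Z$.

These conditions hold for the standard normal density with $\delta=|x|/(1+x^2)$, for Student's densities with $\delta=c|x|$, and for the standard Laplace and exponential densities with $\delta=1$. For the third term we assume more.

**(B)** $I$ is compact, $f\in C^\infty(I)$ is positive, $f'\ne0$ at the endpoints, and $f''\ne0$ on $Z:=\{f'=0\}$.

Condition (B) implies (A.1)–(A.3), with $\delta=c\min\{1,\operatorname{dist}(x,Z)\}$.

## 2. Asymptotic behaviour of the minimal MISE.

We begin with the range of validity and the accuracy of (1.2).

**THEOREM 1.** (a) *If $f$ has bounded variation on $I$, then (1.2) holds, with $f'$ the almost everywhere derivative.*

(b) *If $f\in H^s(I)$ for a real $s\ge1$, then for every $n$*

$$|R_n-\gamma n^{-2/3}|\le K_s\big\{|f|_s^{2/(2s+1)}n^{-2s/(2s+1)}+\|f\|_2^2\,n^{-1}\big\}, \tag{2.1}$$

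*where $K_s$ depends only on $s$. Moreover,*

$$R_n=\gamma n^{-2/3}+o(n^{-2s/(2s+1)}). \tag{2.2}$$

(c) *For every $s\ge1$ and every positive sequence $a_n\to0$, there is a density $f\in H^s\cap C^{\lfloor s\rfloor}$ on $[0,1]$ such that $R_n\le\gamma n^{-2/3}-a_nn^{-2s/(2s+1)}$ for infinitely many $n$.*

By (a), jumps and singular continuous parts contribute nothing to the leading term. By (b) and (c) with $s=2$, the remainder under Kogure's conditions is $o(n^{-4/5})$, and this cannot be improved. By contrast, Freedman and Diaconis (1981) obtained the remainder $O(n^{-1})$ for equal cells under the same smoothness.

The term of order $n^{-1}$ involves a local constant at each point of $Z$. For a function $G$ of the form in (A.2), define

$$\beta(G):=\lim_{a,b\to\infty}\Big[\inf_Q\sum_{C\in Q}\Big\{1+\int_C(G-G_C)^2\Big\}-\kappa\int_{-a}^b|G'|^{2/3}\Big], \tag{2.3}$$

where $Q$ runs over the partitions of $[-a,b]$. For one-sided $G$, one of $a,b$ is held at zero.

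**THEOREM 2.** *Under* (A.1)–(A.3),

$$R_n=\gamma n^{-2/3}+\Big\{\sum_{z\in Z}\beta(G_z)f(z)-\|f\|_2^2\Big\}n^{-1}+o(n^{-1}). \tag{2.4}$$

Proposition 2 below shows that all nondegenerate modes and antimodes have the same constant $\beta_2\in[-0.80,-0.78]$. For the standard normal density, $\gamma\approx0.384$ and the coefficient of $n^{-1}$ lies between $-0.602$ and $-0.593$. At $n=1000$ the second term is therefore still more than 15 percent of the first. For the Laplace density the coefficient is exactly $-3/4$.

Under (B), put

$$\nu_0:=\Big(\frac{f'^2}{6f}\Big)^{1/3},\qquad \Phi:=\frac f{\nu_0}\Big\{\frac{f'^2}{72f^2}-\frac{f''}{18f}+\frac{f''^2}{45f'^2}-\frac{f'''}{60f'}\Big\}.$$

Near $z\in Z$ we have $\Phi(x)\sim c_z|x-z|^{-8/3}$. Let $\Gamma$ be the Hadamard finite part of $\int_I\Phi$, that is,

$$\Gamma:=\lim_{h\downarrow0}\Big\{\int_{\operatorname{dist}(x,Z)>h}\Phi-\tfrac65h^{-5/3}\sum_{z\in Z}c_z\Big\}.$$

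Let $I_j$ be the components of $I\setminus Z$, and let $m_j$ be the number of endpoints of $I_j$ that lie in $Z$. Write $\langle x\rangle$ for the distance from $x$ to the nearest integer.

**THEOREM 3.** *There is an absolute constant $\varphi$ such that, under* (B),

$$R_n=\gamma n^{-2/3}+\Big\{\beta_2\sum_{z\in Z}f(z)-\|f\|_2^2\Big\}n^{-1}+(\Gamma+\Theta_n)n^{-4/3}+o(n^{-4/3}), \tag{2.5}$$

*where*

$$\Theta_n:=\frac32\sum_j\frac{\big\langle n^{1/3}\int_{I_j}\nu_0-m_j\varphi\big\rangle^2}{\int_{I_j}\nu_0/f}.$$

The constant $\varphi$ is defined in (3.11). The term $\Theta_n$ is the cost of fitting a whole number of cells into each $I_j$. It is an almost periodic function of $n^{1/3}$, and it is not constant, because its corners are all concave and cannot cancel. Hence $\Theta_n$ has no limit, and under (B) the expansion of $R_n$ in pure powers of $n$ stops after two terms.

The theorems rest on two propositions. The first bounds the error of (1.2) by piecewise polynomial approximation of any degree, although the histogram itself is piecewise constant. Variation over an interval always means variation over its interior.

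**PROPOSITION 1.** *Let $\mathcal B$ be a partition of $I$ into bounded intervals. For $B\in\mathcal B$, let $p_B$ be a polynomial of degree at most $d$, where $d\ge1$, and put $M_B=\sup_Bf$ and $V_B=\operatorname{Var}_B(f-p_B)$. Then, whenever the right side is finite,*

$$|R_n-\gamma n^{-2/3}|\le K_d\sum_{B\in\mathcal B}\Big\{\frac{M_B}n+|B|V_B^2\Big\}+\frac{\|f\|_2^2}n .$$

The second describes the local constants.

**PROPOSITION 2.** *The limit (2.3) exists, is finite, and is unchanged when $G$ is multiplied by a nonzero constant. Moreover, $\beta(|y|)=-1$, and $\beta_2:=\beta(y^2)$ satisfies $-0.80\le\beta_2\le-0.78$.*

We measure cells on the scale on which an ideal cell has length one, a device familiar from Bennett (1948) and de Boor (1973). The risk of an ideal cell differs from its share of $\gamma n^{-2/3}$ only to second order in the relative variation of $f$ and $f'$ across it. These differences are summable as one moves away from a zero of $f'$.

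## 3. Proofs.

Put $\lambda=1/n$. The letters $K$ and $c$ denote positive constants that may change from line to line and never depend on $\lambda$. For a weight $w\ge0$ and a function $g$, define

$$e(g;C)=\inf_{a\in\mathbb R}\int_C(g-a)^2,\qquad A(w,g;C)=\kappa\int_C|wg'|^{2/3},$$

$$J(w,g;D)=\inf_Q\sum_{C\in Q}\{w_C+e(g;C)\},\qquad \Delta=J-A,$$

where $Q$ runs over the partitions of the interval $D$. Call $\varepsilon(w,g;C)=w_C+e(g;C)-A(w,g;C)$ the *excess* of $C$, so that $\Delta$ is the infimum of the total excess. We omit $(w,g)$ when it is $(\lambda f,f)$. Since $\|f_Q\|_2^2=\|f\|_2^2-\sum e(f;C)$, (1.1) gives

$$0\le R_n-\gamma n^{-2/3}+\lambda\|f\|_2^2-\Delta(I)\le\lambda\min\{J(I),\|f\|_2^2\}. \tag{3.1}$$

If $\mathcal B$ is a partition of $D$ and $\mathcal B'\subset\mathcal B$, then

$$\sum_{B\in\mathcal B'}\{J(w,g;B)-2\sup_Bw\}\le J(w,g;D)\le\sum_{B\in\mathcal B}J(w,g;B). \tag{3.2}$$

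For the left inequality, intersect a partition of $D$ with each $B$. Splitting cells does not increase $\sum e$, and at most two of the resulting cells in $B$ are new.

Call $(w,g)$ *regular* on an open interval $D$ if $w\in C^2$, $g\in C^3$, $w>0$, $g'\ne0$ and

$$\delta|w'|\le w,\quad\delta^2|w''|\le w,\quad\delta|g''|\le|g'|,\quad\delta^2|g'''|\le|g'|$$

for a positive 1-Lipschitz function $\delta$. In that case put

$$\nu=\Big(\frac{g'^2}{6w}\Big)^{1/3},\qquad\tau(C)=\int_C\Big(\nu+\frac8\delta\Big),\qquad\mu(C)=\int_C\frac{w}{\delta(1+\nu\delta)}.$$

Note that $A(w,g;C)=\frac32\int_Cw\nu$. We call $u=\int_C\nu$ the *$\nu$-length* of $C$, and write

$$\psi(u)=1-\tfrac32u+\tfrac12u^3=\tfrac12(u-1)^2(u+2).$$

**LEMMA.** *Let $(w,g)$ be regular on $D$, with $\bar w=\sup_Dw$ and $A(w,g;D)$ finite. For a function $\tilde g$ put $X=|D|\{\operatorname{Var}_D(\tilde g-g)\}^2$, with $X=0$ if $\tilde g=g$. Then, for an absolute constant $K$,*

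$$|J(w,\tilde g;D)-A(w,g;D)|\le K\Big\{\mu(D)+\frac{\bar w}{1+\tau(D)}+(\bar wX)^{1/2}+X\Big\}.$$

**PROOF.** Call an interval $C\subset D$ *short* if $\tau(C)\le4$. Then $\int_C1/\delta\le\frac12$. Hence $C$ is bounded, and the logarithms of $\delta$, $w$, $|g'|$ and $\nu$ vary by at most $\frac12$ on it. Let $m$ be its midpoint, $h$ its length and $\eta=h/\delta(m)<1$. The midpoint rule gives, each up to a factor $1+O(\eta^2)$,

$$w_C=w(m),\qquad u=h\nu(m),\qquad A(w,g;C)=\tfrac32w(m)h\nu(m).$$

Also $e(g;C)=g'(m)^2h^3\{1+O(\eta^2)\}/12$, because the linear and quadratic Taylor terms at $m$ are orthogonal on $C$. Therefore

$$e(g;C)-A(w,g;C)=w(m)\{\psi(u)-1+O(\eta^2)\},\qquad \varepsilon(w,g;C)=w(m)\{\psi(u)+O(\eta^2)\}. \tag{3.3}$$

Since $\eta\{1+\nu(m)\delta(m)\}\le K$, we also have $w(m)\eta^2\le K\mu(C)$.

First let $\tilde g=g$. Given a partition, divide each cell that is not short into *pieces* with $2\le\tau\le4$. The excess of such a cell is at least the sum of $e-A$ over its pieces. If a piece has $\psi(u)<1$, then $u<\sqrt3$, which forces $\eta\ge c$. So (3.3) yields

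$$\sum_C\varepsilon(w,g;C)\ge\sum_{\text{short cells}}w(m)\psi(u)+\sum_{\text{pieces}}w(m)\{\psi(u)-1\}^+-K\mu(D). \tag{3.4}$$

This proves the lower bound.

For the upper bound use $N=\lceil\tau(D)\rceil$ cells of equal $\tau$-measure. If $\tau(D)=\infty$, use cells with $\tau=1$. Then $u=1+O(N^{-1}+\eta)$, and by (3.3) the total excess is at most $K\{\bar w/N+\mu(D)\}$.

For general $\tilde g$, note that on a short interval $e(g;C)\le K\bar w$ and
$$|e(\tilde g;C)^{1/2}-e(g;C)^{1/2}|\le|D|^{1/2}\operatorname{Var}_C(\tilde g-g).$$
Thus replacing $g$ by $\tilde g$ changes $\sum e$, over any family of disjoint short intervals, by at most $K(\bar wX)^{1/2}+X$. Apply this to the short cells and pieces used above. □

**PROOF OF PROPOSITION 1.** Constants here depend only on $d$. By (3.1) and (3.2) it suffices to show that

$$|\Delta(B)|\le K(\lambda M_B+|B|V_B^2). \tag{3.5}$$

This is trivial if $M_B=0$. Otherwise rescale $x$ and $f$, replacing $\lambda$ by $\lambda/(M_B|B|)$, so that $B=(0,1)$ and $M_B=1$. Drop the subscripts, and add a constant to $p$ so that $|f-p|\le V$.

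Both $J(B)$ and $A(B)$ are at most $\lambda+(\operatorname{Var}f)^2$, and $\operatorname{Var}f\le V+2d(1+V)$. This settles the cases in which $\lambda\ge1$, $V\ge1$ or $p$ is constant. In the remaining case put $q_\pm=p\pm V$, so that $q_-\le f\le q_+$ and $|q_\pm|\le3$.

Let $q$ be either of $q_\pm$. Cut $B$ at the real parts of the complex zeros of $qq'$, and bisect each resulting interval. This gives at most $4d$ intervals $D$, on each of which $q$ has constant sign. We claim that, where $q>0$,

$$|J(\lambda q,f;D)-A(\lambda q,q;D)|\le K(\lambda+V^2). \tag{3.6}$$

Translate and reflect so that $D=(0,\ell)$, with $\ell$ the bisection point. Every zero of $qq'$ is then at distance at least $x$ from $x\in(0,\ell]$. Factoring $q$ and $q'$ shows that $(\lambda q,q)$ is regular with $\delta=x/d$, and that

$$|q'(x)|\le2^d|q'(y)|,\qquad0<x\le y\le\ell.$$

Let $a$ be the largest $x\in(0,\ell]$ with $x^3q'(x)^2\le\lambda$. On $(0,a)$ we have $q'^2\le K\lambda/a^3$. Using a single cell, we see that both terms in (3.6), taken over $(0,a)$, are at most $K(\lambda+V^2)$.

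If $a<\ell$, then $a^3q'(a)^2=\lambda$. Hence $\nu\ge c/a$ on $(a,\ell)$, and

$$\mu((a,\ell))\le K\lambda\int_a^\infty ax^{-2}\,dx=K\lambda.$$

The Lemma and (3.2) now give (3.6).

The quantity $J$ is increasing in the weight. So (3.2) and (3.6) give

$$A(\lambda\max(q_-,0),p;B)-K(\lambda+V^2)\le J(B)\le A(\lambda q_+,p;B)+K(\lambda+V^2).$$

The two $A$-terms enclose $A(\lambda f,p;B)$. Since $y^{2/3}-x^{2/3}\le(y-x)y^{-1/3}$ for $0\le x\le y$, they differ by at most

$$K\lambda^{2/3}V\int_0^1\big(|q_+'|q_+^{-1/2}\big)^{2/3}\le K\lambda^{2/3}V\big(\operatorname{Var}\sqrt{q_+}\big)^{2/3}\le K\lambda^{1/2}V.$$

Finally,
$$|A(\lambda f,p;B)-A(B)|\le\kappa\lambda^{2/3}\int_0^1|f'-p'|^{2/3}\le\kappa\lambda^{2/3}V^{2/3}.$$
Both errors are at most $K(\lambda+V^2)$, and (3.5) follows. □

**PROOF OF THEOREM 1.** (a) Fix $\eta\in(0,1)$. Choose a step function $v$, with finitely many jumps, such that $\int|f'-v|\le\eta$. Choose a finite union $U$ of intervals, with $|U|\le\eta$, outside which the singular part of $df$ has total variation at most $\eta$.

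Cut $I$ at the integers, the jumps of $v$ and the endpoints of $U$. On each resulting interval $D$, let $p_D$ be linear with slope $v$. Then

$$\sum_DV_D\le1+\operatorname{Var}f,\qquad\sum_{D\text{ outside }U}V_D\le2\eta.$$

From $M_D\le f_D+\operatorname{Var}_Df$ we get $\sum M_D<\infty$ and $\sum M_D^2|D|\le(1+\operatorname{Var}f)\sup f$.

Each $D$ can be cut into at most $N$ intervals on which $f-p_D$ has variation at most $V_D/N$. (This is Kahane's construction; see DeVore, 1998.) Take $N=1+\lfloor\{|D|V_D^2/(\lambda M_D)\}^{1/3}\rfloor$. If $M_D=0$, use the zero polynomial on $D$ instead. The sum in Proposition 1 is then at most

$$\lambda\sum_DM_D+2\lambda^{2/3}\sum_D(M_D^2|D|)^{1/3}V_D^{2/3}.$$

By Hölder's inequality, applied separately inside and outside $U$, the last sum is at most $K\eta^{1/3}$, with $K$ depending only on $f$. Let $\lambda\to0$ and then $\eta\to0$.

(b) Let $d=\lfloor s\rfloor$, and partition $I$ into intervals $B$ of a common length $h$. Choose $p_B$ of degree at most $d$ so that $f-p_B$ and its first $d$ derivatives have mean zero on $B$. Put $Y_B=h^2\int_B(f'-p_B')^2$, so that $hV_B^2\le Y_B$. Poincaré's inequality gives $Y_B\le h^{2d}e(f^{(d)};B)$. Hence

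$$\sum_BY_B\le h^{2s}|f|_s^2,\qquad\sum_BY_B=o(h^{2s})\quad(h\to0). \tag{3.7}$$

For integer $s$, the second assertion is the $L_2$ convergence of local averages. For other $s$, use $e(g;B)=(2h)^{-1}\int_B\int_B\{g(x)-g(y)\}^2$ and note that only pairs with $|x-y|\le h$ occur.

We have $|f-p_B|\le V_B$ on $B$. Equivalence of norms on polynomials therefore gives $\sup_B(|p_B|+h|p_B'|)\le K(f_B+V_B)$.

If $V_B\le f_B$, then $M_B\le Kf_B$, and we use (3.5). If $V_B>f_B$, then $h^2\int_Bf'^2\le KY_B$. In this case a single cell gives $J(B)\le\lambda f_B+KY_B$, and Hölder's inequality gives

$$A(B)\le\kappa(\lambda f_B)^{2/3}\Big(h^2\int_Bf'^2\Big)^{1/3}\le\lambda f_B+KY_B.$$

Apply (3.2) with $\mathcal B'=\{B:V_B\le f_B\}$. Since $\sum f_B\le1/h$,

$$|\Delta(I)|\le K_s\Big(\lambda/h+\sum_BY_B\Big). \tag{3.8}$$

This argument needs only $\int f\le1$.

For (2.1), take $h$ within a factor of two of $\min\{|I|,(\lambda/|f|_s^2)^{1/(2s+1)}\}$, and use (3.1) and $|I|^{-1}\le\|f\|_2^2$. For (2.2), take $h\sim H\lambda^{1/(2s+1)}$, use the second part of (3.7), and let $H\to\infty$.

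(c) Let $\zeta\not\equiv0$ be smooth and 1-periodic, with mean zero and $|\zeta|\le\frac12$, and let it vanish near the integers. On $B_k=[2^{-k},2^{1-k}]$ put $g_k(x)=2^{-k}h_k^s\zeta(x/h_k)$, and put $g_k=0$ elsewhere. The decreasing numbers $h_k$, with $2^{-k}/h_k$ an integer, will be chosen inductively.

The norms of $g_k$ in $C^{\lfloor s\rfloor}$ and in $H^s$ are $O(2^{-k})$, by interpolation if $s$ is not an integer. So $f=1+\sum_{k\ge1}g_k$ is a density in the required class, and $f\ge\frac12$.

Take $n_k$ such that $\lambda=1/n_k$ lies between $H4^{-k}h_k^{2s+1}$ and twice that number. For a large constant $H$,

$$A(B_k)\ge c\,2^{-k}(\lambda2^{-k}h_k^{s-1})^{2/3}\ge3\cdot8^{-k}h_k^{2s}.$$

A single cell gives $J([0,2^{1-k}])\le\lambda+8^{-k}h_k^{2s}$. On $[2^{1-k},1]$ the function $f$ is smooth and is determined by the earlier choices. There (3.7) and (3.8), with $s+1$ in place of $s$, give $|\Delta|\le K_k\lambda^{(2s+2)/(2s+3)}$, which is $o(h_k^{2s})$ as $h_k\to0$. Thus, for small $h_k$,

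$$R_{n_k}-\gamma n_k^{-2/3}\le\Delta(I)\le-8^{-k}h_k^{2s}\le-c_kn_k^{-2s/(2s+1)},$$

where $c_k>0$ does not depend on $h_k$. Choose $h_k$ so small that also $a_{n_k}\le c_k$. □

**PROOF OF PROPOSITION 2.** The pair $(1,G)$ is regular on each half-line with $\delta=c|y|$, and $\nu\delta\asymp|y|^{(2\alpha+1)/3}$. So $\mu(\{|y|>R\})\le KR^{-1/3}$ for $R\ge1$. By the Lemma and (3.2), for $a,b\ge1$,

$$\limsup_{a',b'\to\infty}\Delta(1,G;[-a',b'])\le\Delta(1,G;[-a,b])+K\min(a,b)^{-1/3}.$$

Hence the limit exists and is less than $+\infty$. Cutting at $\pm1$ and using the same two results bounds it below. The one-sided case is identical. Multiplying $G$ by $c\ne0$ and dilating all cells by $|c|^{-2/(2\alpha+1)}$ preserves every excess, which proves the invariance.

For $G=\sqrt6|y|$, a cell on one side of zero has excess $\psi(|C|)\ge0$. A cell $(-a,b)$ containing zero has excess at least $\psi(a)+\psi(b)-1$, with equality if $a=b$. The cell $(-1,1)$ followed by unit cells attains the lower bound $-1$.

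Now take $G=(125/18)^{1/2}y^2$, for which the $\nu$-distance from $0$ to $y$ is $|y|^{5/3}$. Describe a one-sided cell by its $\nu$-distance $t$ from zero and its $\nu$-length $u$. The ratio of its half-length to the modulus of its midpoint is

$$\rho=\frac{(t+u)^{3/5}-t^{3/5}}{(t+u)^{3/5}+t^{3/5}}.$$

A cell with midpoint $m$ and length $h$ has $e(y^2;C)=m^2h^3/3+h^5/180$. It follows that the excess of a one-sided cell is

$$L(t,u)=\psi(u)+u^3b(\rho),\qquad b(\rho)=\frac12\Big\{\frac{1+\rho^2/15}{\theta(\rho)^3}-1\Big\}, \tag{3.9}$$

where $\theta(\rho)=\frac12\int_{-1}^1(1+\rho v)^{2/3}dv\le1$. In particular $L\ge\psi\ge0$.

A cell containing zero, with endpoints at $\nu$-distances $t^-$ and $t^+$ from it, has excess at least

$$L_0(t^-)+L_0(t^+),\qquad L_0(t)=\tfrac12-\tfrac32t+\tfrac{50}{81}t^3, \tag{3.10}$$

with equality if $t^-=t^+$. This follows by splitting $e$ at zero. Since $\min_{t\ge0}L_0=L_0(0.9)=-0.4$, we get $\beta_2\ge-0.8$.

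For the upper bound take $t^\pm=0.9$, and $u=1$ for all other cells. These cells have $t=0.9,1.9,\dots$ and

$$\rho^2=\tanh^2\{0.3\log(1+1/t)\}\le\frac{0.09}{t(t+1)}\le\frac1{19}.$$

So $\sum\rho^2\le0.1$ on each side. The binomial series gives $\theta\ge1-\rho^2/\{27(1-\rho^2)\}\ge1-\rho^2/25$, whence $b(\rho)\le\rho^2/10$. Therefore $\beta_2\le2(-0.4+0.01)=-0.78$. □

**PROOF OF THEOREM 2.** The density is bounded and piecewise monotone, so $A(I)<\infty$ by Hölder's inequality. For $z\in Z$ put $\sigma_z=\{\lambda f(z)\}^{1/(2\alpha+1)}$. By (A.2) and a change of variables,

$$\frac{\varepsilon(z+\sigma_zC)}{\lambda f(z)}\longrightarrow\varepsilon(1,G_z;C),$$

uniformly over the subintervals $C$ of any fixed bounded interval. The same holds separately for each of the three terms of $\varepsilon$.

Call a finite partition $Q$ *nearly optimal* if its total excess is at most $\Delta(I)+\lambda^2$. Fix a large $R$. For small $\lambda$, such a $Q$ has a cut point in each interval $z\pm\sigma_z[R,2R]$ that lies in $I$. Otherwise, add cuts at the endpoints and the midpoint of that interval. This raises $\sum\lambda f_C$ by at most $4\lambda\sup f$ and lowers $\sum e$ by at least $c\lambda R^{2\alpha+1}$, a contradiction.

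Choose one such cut point in each of these intervals. They divide $I$ into *inner* intervals, one around each $z$, and *outer* intervals. On each of them $Q$ is optimal to within $\lambda^2$, and the sum of their values of $\Delta$ is within $\lambda^2$ of $\Delta(I)$.

On an inner interval $z+\sigma_z[-a,b]$, every cell contributes at least $\lambda f(z)/2$ to the sum defining $J$, while $J=O(\lambda)$ for fixed $R$. So only partitions with a bounded number of cells matter. It follows that, uniformly in $a$ and $b$,

$$\Delta(z+\sigma_z[-a,b])=\lambda f(z)\{\Delta(1,G_z;[-a,b])+o(1)\}.$$

On an outer interval $D$, the pair $(\lambda f,f)$ is regular and $\tau(D)\to\infty$. In a fixed small neighbourhood of $z$ we have $\nu\delta\ge c(|x-z|/\sigma_z)^{(2\alpha+1)/3}$. That neighbourhood therefore contributes at most $K\lambda R^{-1/3}$ to $\mu(D)$, with $K$ independent of $R$. The rest of $D$ contributes $o(\lambda)$, by (A.3) and dominated convergence. By the Lemma,

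$$\mu(D)+|\Delta(D)|\le\lambda\{KR^{-1/3}+o(1)\}.$$

Letting $\lambda\to0$ and then $R\to\infty$ gives $\Delta(I)/\lambda\to\sum_z\beta(G_z)f(z)$. Now apply (3.1). □

**PROOF OF THEOREM 3.** We find the best arrangement of cells at a parabolic critical point and expand the total excess around it.

*Step 1: the reference cells.* Consider

$$\mathcal L=L_0(t_1)+\sum_{i\ge1}L(t_i,u_i),\qquad t_{i+1}=t_i+u_i,$$

as a function of $t_1>0$ and $u_i>0$. The proof of Proposition 2 shows that $\inf\mathcal L\le-0.39$. If $\mathcal L\le-0.37$, then $L_0(t_1)\le-0.37$ and $\psi(u_i)\le0.03$, so that $t_1\in[0.6,1.2]$ and $u_i\in[0.8,1.2]$. By compactness and Fatou's lemma a minimizer exists. Fix one, denote it by $(t_i,u_i)$, and let $\mathcal L_*$ be the minimum.

On the convex set $\mathcal K=\{t\ge\frac12,\ \frac34\le u\le2\}$, (3.9) gives $\partial_t^j\partial_u^k(L-\psi)=O(t^{-2-j})$. Put $p_i=\sum_{j\ge i}\partial_tL(t_j,u_j)=O(i^{-2})$. Varying $t_1$ or a single $u_i$ gives

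$$L_0'(t_1)=-p_1,\qquad\partial_uL(t_i,u_i)=-p_{i+1}.$$

Hence $\psi'(u_i)=O(i^{-2})$, and so

$$u_i=1+O(i^{-2}),\qquad t_i=i+\varphi+O(i^{-1}) \tag{3.11}$$

for some constant $\varphi$. Also $L_i:=L(t_i,u_i)=O(i^{-2})$.

We next show that $L$ is convex on $\mathcal K$. Put $r=t/(t+u)$ and $a=r^{3/5}$. Then $L-1+\frac32u$ is a positive constant times $\{(t+u)N(r)\}^3$, where

$$N(r)=(1-a)(4+7a+4a^2)^{1/3},\qquad N'(r)=-\Big\{\frac{(1+2a)^3}{4a+7a^2+4a^3}\Big\}^{2/3}.$$

The logarithmic derivative in $a$ of the expression in braces is

$$\frac{2(a+2)(a-1)}{(1+2a)(4a+7a^2+4a^3)}.$$

Thus $N''\asymp N\asymp1-r\asymp1/(t+u)$ on $\mathcal K$. Move $t$ and $t+u$ at speeds $x$ and $y$, and put $X=x-ry$. The second derivative of $\{(t+u)N\}^3$ in this direction is

$$6(t+u)N(N'X+Ny)^2+3(t+u)N^2N''X^2\asymp(N'X+Ny)^2+(1-r)^2X^2.$$

Since $N'X+Ny=N(y-x)/(1-r)+O((1-r)|X|)$, it is at least $c(y-x)^2$.

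Now let $(t_i+d_i,u_i+v_i)\in\mathcal K$, with $d_{i+1}=d_i+v_i$ and $t_1+d_1\le2$. Taylor's formula gives

$$L(t_i+d_i,u_i+v_i)=L_i+p_id_i-p_{i+1}d_{i+1}+q_i, \tag{3.12}$$

where

$$q_i\ge cv_i^2,\qquad q_i=\tfrac32v_i^2+O(|v_i|^3+i^{-2}v_i^2+i^{-4}d_i^2). \tag{3.13}$$

*Step 2: nearly optimal partitions.* From now on $\nu=\lambda^{-1/3}\nu_0$. Call a partition *admissible* if each $z\in Z$ lies in a *central* cell whose endpoints are at $\nu$-distances in $[\frac12,2]$ from $z$, and all other cells have $\nu$-lengths in $[\frac34,2]$. We show that nearly optimal partitions are admissible for small $\lambda$. Use the intervals in the proof of Theorem 2, with $R$ large.

On an outer interval, both $\mu$ and the total excess are bounded by an arbitrarily small multiple of $\lambda$, and $\nu\delta$ is uniformly large. Every piece in (3.4) would therefore have $u\ge1.9$. Since $f$ is bounded below, (3.4) shows that there are no pieces and that every cell has $u$ close to one.

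On an inner interval, the rescaled partition has total excess at most $-0.77$ for the pair $(1,G_z)$. By (3.9) and (3.10), it has a central cell with $t^\pm\in[0.6,1.2]$, and its other cells have $u\in[0.8,1.2]$. The true $\nu$-lengths differ from these by $o(1)$, which proves admissibility.

*Step 3: the excess of one cell.* For a cell $C\subset I_j$ put

$$W=\frac{\int_Cf\nu_0}{\int_C\nu_0},\qquad P=f_C-W,\qquad S=\frac{e(f;C)}{(\int_C\nu_0)^3}-\frac W2.$$

These do not depend on $\lambda$, and

$$\varepsilon(C)/\lambda=W\psi(u)+P+u^3S.$$

Away from $Z$ they are smooth in the midpoint and the length $h$, and $P,S=O(h^2)$. With derivatives taken at the midpoint,

$$e(f;C)=\frac{f'^2h^3}{12}+\Big(\frac{f''^2}{720}+\frac{f'f'''}{240}\Big)h^5+O(h^7).$$

Also $g_C=g+g''h^2/24+O(h^4)$ for $g=f$, $\nu_0$ and $f\nu_0$. Substitution gives

$$P+S=h^2\nu_0\Phi+O(h^4). \tag{3.14}$$

Around $z\in Z$ use the coordinate that has the sign of $x-z$ and modulus $|\int_z^x\nu_0|^{3/5}$. Since $f''(z)\neq0$, it is a smooth coordinate at $z$ and throughout the two adjacent intervals $I_j$. Write the endpoints of a one-sided cell in this coordinate as $\xi(1\pm\rho)$, with $|\rho|<1$.

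Substitute $\xi(1+\rho v)$, $|v|\le1$, in the integrals. Both $e(f;C)$ and $(\int_C\nu_0)^3$ become $|\xi|^5|\rho|^3$ times smooth functions, the second of them positive. In this way $W$, $P$ and $S$ are seen to be smooth in $(\xi,\rho)$, including at $\xi=0$ and $\rho=0$, and even in $\rho$. At $\rho=0$ we have $P=S=0$. At $\xi=0$ we have the parabolic values $W=f(z)$, $P=0$ and $S=f(z)b(\rho)$. Consequently

$$\varepsilon(C)/\lambda=WL(t,u)+Y,\qquad Y=\xi\rho^2Y_0(\xi,\rho,u), \tag{3.15}$$

where $Y_0$ is smooth and $t$ is the $\nu$-distance from $z$ to $C$.

Put $\sigma=\lambda^{1/5}$. Then $\xi=\pm\sigma\{t^{3/5}+(t+u)^{3/5}\}/2$. Hence, for cells in $\mathcal K$ that stay away from the far end of $I_j$,

$$|\partial_tW|+|\partial_uW|\le K\sigma t^{-2/5},\qquad|\partial_tY|\le K\sigma t^{-12/5},\qquad|\partial_uY|\le K\sigma t^{-7/5}. \tag{3.16}$$

A central cell has endpoints $-\sigma(t^-)^{3/5}$ and $\sigma(t^+)^{3/5}$ in the new coordinate. After rescaling the integrals by $\sigma$, its value of $\varepsilon/\lambda$ is a smooth function of $(\sigma,t^-,t^+)$ near $\sigma=0$. This function is invariant under $(\sigma,t^-,t^+)\mapsto(-\sigma,t^+,t^-)$. At $\sigma=0$ it is $f(z)$ times the parabolic excess, and it differs from that value by $O(\sigma^2+\sigma|t^+-t^-|)$. Write $t^\pm=t_1+d_1^\pm$. By (3.10) and the strict convexity of $L_0$,

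$$\varepsilon/\lambda=f(z)\{2L_0(t_1)-p_1(d_1^-+d_1^+)+q_z\}+O(\sigma^2+\sigma|d_1^+-d_1^-|), \tag{3.17}$$

where $q_z\ge c\{(d_1^-)^2+(d_1^+)^2\}$, and $q_z=0$ if $d_1^\pm=0$.

*Step 4: summation.* Take an admissible partition. In each $I_j$, put $T=\int_{I_j}\nu$ and choose a cut point at $\nu$-distance $T/2+O(1)$ from the ends. It divides the noncentral cells of $I_j$ into two *arms*. Number the cells of an arm $1,\dots,k$, starting from its end of $I_j$. Then $k\asymp\lambda^{-1/3}$ and $k\le2T/3+O(1)$, so the first $k$ reference cells stay away from the far end.

Write the coordinates of the $i$th cell as $(t_i+d_i,u_i+v_i)$. On an arm that starts at an endpoint of $I$, use instead the reference values $t_i=i-1$, $u_i=1$, and take $L=\psi$, $p_i=0$ and $Y=P+u^3S$. On such an arm $d_1=0$, and (3.12) and (3.13) remain true.

Let $\mathcal E$ be the sum of $d_1^2+\sum_iv_i^2$ over all arms, so that $|d_i|\le(i\mathcal E)^{1/2}$. Hats will denote values at the actual cells, and $W_i,Y_i$ the values at the reference cells. For an arm starting at $z\in Z$, (3.12), (3.16) and summation by parts give

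$$\sum_{i\le k}(\hat W_i\hat L_i+\hat Y_i)=\sum_{i\le k}(W_iL_i+Y_i)+\sum_{i\le k}\hat W_iq_i+f(z)p_1d_1+O(\sigma\mathcal E^{1/2}). \tag{3.18}$$

Indeed, each of $\hat Y_i-Y_i$, $(\hat W_i-W_i)L_i$ and $(\hat W_i-\hat W_{i-1})p_id_i$ is $O(\sigma i^{-7/5}\mathcal E^{1/2})$. Further, $\hat W_1=f(z)+O(\sigma)$ and $p_{k+1}d_{k+1}=O(\lambda^{1/2}\mathcal E^{1/2})$. On an endpoint arm, $\partial_tY=O(\lambda)$ and $\partial_uY=O(\lambda^{2/3})$, so (3.18) holds there too, without the term in $p_1$.

We now evaluate the reference sum on an arm starting at $z$. Its $i$th term is $\Lambda_i(\pm\sigma y_i)$, where $y_i=i^{3/5}\{1+O(i^{-1})\}$ and

$$\Lambda_i(\xi)=W(\xi,\rho_i)L_i+\xi\rho_i^2Y_0(\xi,\rho_i,u_i),\qquad\rho_i=\tfrac3{10}i^{-1}+O(i^{-2}).$$

By (3.11), $\Lambda_i=i^{-2}\chi+O(i^{-3})$ for a smooth function $\chi$, and the same holds for the first two derivatives in $\xi$. By (3.14),

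$$\chi(\xi)=\frac9{100}\lim_{\rho\to0}\frac{P+S}{\rho^2}=|\xi|^{10/3}\,\frac{\Phi}{\nu_0}.$$

Split $\Lambda_i(\xi)$ into $\Lambda_i(0)+\xi\Lambda_i'(0)$ and a remainder. Sum the first part to infinity and subtract its tail. Replacing that tail by an integral costs $O(k^{-2}+\sigma k^{-7/5})=O(\lambda^{2/3})$. Replacing the sum of the remainders by an integral costs $O(\sigma^2\sum i^{-9/5})$. The reference sum is therefore

$$f(z)\sum_{i\ge1}L_i\pm\sigma\sum_{i\ge1}y_i\Lambda_i'(0)+\text{f.p.}\int_0^k\chi(\pm\sigma t^{3/5})\,t^{-2}dt+O(\sigma^2),$$

where f.p. denotes the finite part. The second term cancels between the two arms at $z$.

In the variable $x$, the integrand becomes $\lambda^{1/3}\Phi\,dx$. This change of variable preserves the finite part, because the divergent powers $h^{-5/3}$ and $h^{-2/3}$ of the cutoff produce no constant under a smooth change of $h$. On an endpoint arm, (3.14) shows directly that the reference sum is $\lambda^{1/3}\int\Phi+O(\lambda^{2/3})$. In both cases $k=T/2+O(1+(k\mathcal E)^{1/2})$, so moving the upper limit from $k$ to $T/2$ costs $O(\lambda^{2/3}+\lambda^{1/2}\mathcal E^{1/2})$.

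Add the central cells, using (3.17). The terms in $p_1$ cancel. Uniformly over admissible partitions, we obtain

$$\lambda^{-1}\sum_C\varepsilon(C)=2\mathcal L_*\sum_zf(z)+\lambda^{1/3}\Gamma+\mathcal Q+O(\sigma^2+\sigma\mathcal E^{1/2}), \tag{3.19}$$

where $\mathcal Q=\sum_{\text{arms}}\sum_i\hat W_iq_i+\sum_zf(z)q_z\ge c\mathcal E$.

*Step 5: minimization.* Mark the second arm of $I_j$ with primes. The two arms fit together exactly when

$$d_{k+1}+d'_{k'+1}=\omega,\qquad\omega:=T-t_{k+1}-t'_{k'+1}. \tag{3.20}$$

By (3.11), $\omega$ differs from $T-m_j\varphi$ by an integer plus $o(1)$. If $\mathcal E=O(\lambda^{1/3})$, then $\sum_i|u_i+v_i-1|=O(1)$. Comparison with a Riemann sum then gives, over the two arms,

$$\sum_i\hat W_i^{-1}=\{1+o(1)\}\lambda^{-1/3}\int_{I_j}\nu_0/f. \tag{3.21}$$

For the upper bound choose $|k-k'|\le1$ so that $|\omega|=\langle T-m_j\varphi\rangle+o(1)$. On both arms take $d_1=0$ and $v_i=\omega W_i^{-1}/\sum W_i^{-1}$, the sum being over both arms. This partition is admissible, $v_i=O(\lambda^{1/3})$, $\mathcal E=O(\lambda^{1/3})$, and $\hat W_i=W_i+o(1)$ uniformly. By (3.13) and (3.21), $\mathcal Q=\lambda^{1/3}\{\Theta_n+o(1)\}$.

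For the lower bound take a nearly optimal partition. Comparing it with the one just constructed, by means of (3.19), gives $c\mathcal E\le K(\lambda^{1/3}+\sigma\mathcal E^{1/2})$. Thus $\mathcal E=O(\lambda^{1/3})$.

Discard from $\mathcal Q$ the nonnegative terms coming from central cells and from indices $i\le\lambda^{-1/6}$. The corresponding $d_1$ and $v_i$ contribute only $O(\lambda^{1/12})$ to (3.20). So the remaining $v_i$ in $I_j$ satisfy $|\sum v_i|\ge\langle T-m_j\varphi\rangle-o(1)$. For these indices, (3.13) and the Cauchy–Schwarz inequality give

$$\sum\hat W_iq_i=\frac32\sum\hat W_iv_i^2+o(\lambda^{1/3})\ge\frac32\,\frac{(\sum v_i)^2}{\sum\hat W_i^{-1}}+o(\lambda^{1/3}).$$

By (3.21), $\mathcal Q\ge\lambda^{1/3}\{\Theta_n-o(1)\}$.

For both partitions the error in (3.19) is $O(\lambda^{11/30})=o(\lambda^{1/3})$. Hence

$$\Delta(I)=2\mathcal L_*\lambda\sum_zf(z)+(\Gamma+\Theta_n)\lambda^{4/3}+o(\lambda^{4/3}).$$

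Comparison with Theorem 2 identifies $2\mathcal L_*$ as $\beta_2$. The error in (3.1) is $O(\lambda^{5/3})$, so (2.5) follows. □
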